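# Joint Source–Channel Coding with Finite-Order Interactions: The Gap to the Random Energy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav used the random energy model to calculate the mutual information rate of a joint source–channel code with independent random codewords. We determine how closely this rate can be approached when every channel input is an arbitrary function of at most $d$ source symbols. The source is memoryless, with a finite alphabet and entropy $H$. The channel is a binary-input symmetric discrete memoryless channel with capacity $C$ and Bhattacharyya distance $0<B<\infty$, used $\lambda$ times per source symbol.

For $H>\lambda C$, the gap vanishes at some finite $d$ if and only if an event on finitely many source symbols has probability exactly $1/2$. If there is no such event, the gap is of order exactly $e^{-2hd}$ when the source probabilities are algebraic, $h$ being their arithmetic height, and it is superexponentially small when they are not. For $H<\lambda C$, the gap has exponent $\lambda\gamma B$, where $\gamma$ depends only on the alphabet size. At $H=\lambda C$, the smaller of the two exponents prevails. For binary spins in a field and a binary symmetric channel, we identify the temperatures at which the gap can vanish, and we characterize the exponent when one ensemble must serve an interval of temperatures.

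## 1. Introduction

We begin with two questions, one about codes and one about coins.

A source emits $N$ independent spins, each equal to $+1$ with probability $q$. They are encoded into $\lambda N$ inputs of a binary symmetric channel (BSC). If the codewords are drawn independently and uniformly, the posterior distribution of the source behaves like Derrida's random energy model (REM) [2]. Merhav [1] analyzed it as a thermal equilibrium between source and channel. In this case, his formula gives the mutual information rate
$$\min\{H,\lambda C\},$$
where $H$ is the source entropy and $C$ is the capacity. No code can do better. He also remarked that the independence of the codewords can be relaxed to some extent. Since the REM is the limit of spin glasses with $d$-spin interactions as $d\to\infty$, a natural relaxation is to let each channel input depend on only $d$ spins. How much mutual information must then be lost?

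Now toss a coin of bias $q$ just $d$ times. How close to $1/2$ can the probability of an event be?

The second question involves neither a channel nor a long block. We show that it nevertheless answers the first one throughout the paramagnetic phase $H>\lambda C$, which is the main subject of [1]. In this phase, the least possible loss is:

- $\Theta(100^{-d})$ for $q=9/10$, although every linear code loses $\Omega(0.64^d)$;
- exactly zero for $q=1/\sqrt2$, once $d$ is large enough;
- positive for every $d$, but superexponentially small, for transcendental $q$.

One direction is easy, because a biased channel input wastes capacity. The work lies in showing that nothing larger is lost. An average spin takes part in about $\lambda d$ channel inputs, and the resulting dependence must cost no more than a bias that is already exponentially small. Our construction achieves this however small the margin $H-\lambda C>0$ is. It also attains the optimal exponent below capacity and at the phase transition. The main theorem covers every finite-alphabet memoryless source and every binary-input symmetric discrete memoryless channel (DMC) with $0<B<\infty$.

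Codes made of $d$-spin products are due to Sourlas [3], and were studied at finite connectivity by Kabashima and Saad [4]. For uniform messages, the mutual information of such ensembles was bounded by Montanari [5] and expressed by variational formulas in [6], [7]. Those works evaluate given ensembles, whereas we optimize over all encoders and allow a non-uniform source. It is well known that sparse encoders have an error floor caused by single-symbol changes. Our converse below capacity uses this idea, as do the bounds on update efficiency in [8]; see [9] for the related problem of smooth compression.

Denominators are a known obstruction to local computation from fair bits [10], [11]. The probabilities that finitely many biased tosses can produce exactly were studied in [12], [13]. Our ensemble borrows Gallager's layers of random permutations [14] and von Neumann's pairing of tosses [15]. To our knowledge, the matching bounds of Theorems 1 and 2 are new.

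Section 2 fixes notation, and Section 3 collects the tools. Section 4 proves the main result. Section 5 applies it to spins in a magnetic field, and Section 6 treats codes that must work over a range of temperatures.

## 2. Notation Conventions

Source, input and output vectors are written $\boldsymbol s,\boldsymbol x,\boldsymbol y$, with capital letters when they are random. Logarithms are natural, $h_2$ is the binary entropy function, $D(\cdot\|\cdot)$ is relative entropy, and $d_H$ is Hamming distance.

The source alphabet $\mathcal S$ has $k\ge2$ letters, all of positive probability under $P$. The extreme probabilities are $P_{\min}$ and $P_{\max}$, and $P(v)$ is the product probability of a word $v$. For a function $g$ on $\mathcal S^m$, we write $E_Pg$ for its mean under i.i.d. symbols. Define
$$b_m=\min_{g:\,\mathcal S^m\to\{\pm1\}}|E_Pg|,\qquad \gamma=\frac{\lfloor k^2/4\rfloor}{\binom k2}\in(1/2,1].$$
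The sequence $b_m$ is non-increasing. Giving alternating signs to the words, in order of decreasing probability, shows that $b_m\le P_{\max}^m$. We call $P$ *balanceable* if $b_m=0$ for some $m$, and *algebraic* if every $P(a)$ is an algebraic number.

The block length $N$ always tends to infinity before $d$ does. The symbol $\mathrm{poly}(N)$ denotes a polynomial factor that may depend on $d$, but not on the source vectors involved.

## 3. Background

We recall three standard tools.

The first is the method of types [16]. Let $(\boldsymbol s,\boldsymbol s')$ have joint type $\mu$, and let $\Pi$ permute its $N$ pairs uniformly at random. Under i.i.d. pairs with law $\nu$, the type class of $\mu$ has probability at least $(N+1)^{-k^2}e^{-ND(\mu\|\nu)}$, and the conditional law on this class is uniform. Hence, for every function $\Phi\ge0$ and every $\nu$ with the same support as $\mu$,
$$E\,\Phi(\Pi(\boldsymbol s,\boldsymbol s'))\le (N+1)^{k^2}e^{ND(\mu\|\nu)}E_\nu\Phi. \tag{1}$$
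Also, if $\boldsymbol s$ has type $\hat P$, the vectors $\boldsymbol s'$ having joint type $\mu$ with it have total $P$-probability at most $e^{-ND(\mu\|\hat P\times P)}$.

The second is the maximal correlation $\rho(\mu)$. This is the supremum of $E_\mu\{\phi(a)\phi'(a')\}$ over functions of zero mean and unit variance. Witsenhausen [17] proved that it is unchanged by passing to i.i.d. copies of the pair. Thus, if $\mu$ has marginals $P,P'$ and $f$ is a $\pm1$-valued function of any number of symbols, then
$$|E_\mu\{f(v)f(v')\}-E_Pf\cdot E_{P'}f|\le\rho(\mu). \tag{2}$$

The third is the height of an algebraic $P$. Let $\mathbb K\subset\mathbb R$ be the field generated by the numbers $P(a)$, and let $\mathcal O$ be its ring of integers. The fractional ideal $\mathfrak a=\sum_aP(a)\mathcal O$ contains $\mathcal O$. For each embedding $\sigma:\mathbb K\to\mathbb C$, put $R_\sigma=\sum_a|\sigma P(a)|\ge1$, so that $R_{\rm id}=1$. The height is
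$$h(P)=\ln[\mathfrak a:\mathcal O]+\sum_\sigma\ln R_\sigma. \tag{3}$$
If $P$ is rational with least common denominator $D_P$, then $h(P)=\ln D_P$.

Embed $\mathbb K$ in the algebra $\mathbb K_{\mathbb R}$ of complex vectors $(x_\sigma)$ satisfying $x_{\bar\sigma}=\overline{x_\sigma}$. We use the following facts [18, Ch. I], with constants that depend only on $P$.

- **N.1** Every nonzero $\xi\in\mathfrak a^m$ satisfies $\prod_\sigma|\sigma\xi|\ge[\mathfrak a:\mathcal O]^{-m}$.
- **N.2** The set $\mathfrak a^m$ is a lattice in $\mathbb K_{\mathbb R}$ with covolume proportional to $[\mathfrak a:\mathcal O]^{-m}$. By Minkowski's theorem, it contains $\xi_0\ne0$ with $|\xi_0|=O(e^{-mh(P)})$ and $|\sigma\xi_0|\le R_\sigma^m$ for all $\sigma\ne{\rm id}$.
- **N.3** Every vector of $\mathbb K_{\mathbb R}$ can be rounded to an element of $\mathcal O$ with error $O(1)$ in every coordinate.

## 4. Formulation, Main Results and Discussion

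The source vector $\boldsymbol S$ consists of $N$ i.i.d. symbols with law $P$ and entropy $H$. For a fixed $\lambda>0$, a code maps it to $\boldsymbol x(\boldsymbol S)\in\{\pm1\}^n$, where $n=\lfloor\lambda N\rfloor$.

The channel is a DMC satisfying $W(-y|-x)=W(y|x)$ for an involution $y\mapsto-y$ of its finite output alphabet. Write
$$W(y|x)=Q(y)[1+x\theta(y)],\qquad \bar\theta=\sum_yQ(y)|\theta(y)|,$$
where $Q$ is the output law under a uniform input. Then $|\theta|\le1$, and $C=D(W(\cdot|x)\|Q)$ for either $x$. We assume throughout that
$$B=-\ln\sum_y\sqrt{W(y|1)W(y|-1)}$$
is positive and finite. This excludes only useless and noiseless channels, and it implies $\bar\theta>0$.

A code has *degree* $d$ if each $x_j(\boldsymbol s)$ is a function of a fixed set of at most $d$ coordinates of $\boldsymbol s$. The sets and the functions are otherwise arbitrary. Define
$$I_d=\lim_{N\to\infty}\frac1N\max_{\text{degree }d}I(\boldsymbol S;\boldsymbol Y),\qquad \Delta_d=\min\{H,\lambda C\}-I_d.$$
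The limit exists by superadditivity, since codes can be placed side by side. As in [1], the mutual information of an ensemble is computed for each code and then averaged.

We reach the main theorem in three stages:

1. Every code suffers two losses, one from the bias of its channel inputs and one from single-symbol changes of the source.
2. One ensemble nearly meets both bounds at once.
3. The least bias $b_m$ is governed by the height.

**Lemma 1.** *Every code satisfies*
$$I(\boldsymbol S;\boldsymbol Y)\le nC-\frac{\bar\theta^2}{2}\sum_{j=1}^n(E_Px_j)^2. \tag{4}$$
*For each $\epsilon>0$ there is $c=c(P,W,\epsilon)>0$ such that every code of degree $d$ satisfies*
$$I(\boldsymbol S;\boldsymbol Y)\le N\big[H-ce^{-\lambda\gamma(B+\epsilon)d}\big]. \tag{5}$$

*Proof.* Since the channel is memoryless,
$$I(\boldsymbol S;\boldsymbol Y)\le\sum_jI(X_j;Y_j)=\sum_j[C-D(P_{Y_j}\|Q)].$$
As $\|P_{Y_j}-Q\|_1=\bar\theta|E_Px_j|$, Pinsker's inequality gives (4).

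Let $\psi(j)$ be the equivocation of a fair bit sent $j$ times through $W$. It is at least the minimum error probability, because $h_2(x)\ge\min\{x,1-x\}$. That probability is positive, and its exponent is the Chernoff information [19], which equals $B$ by symmetry. Hence $\psi(j)\ge c'e^{-(B+\epsilon)j}$ for some $c'>0$ and all $j\ge0$.

Let $d_i$ be the number of channel inputs that read $s_i$, and fix all the other source symbols. The $k$ remaining codewords differ in at most $d_i$ coordinates. Each coordinate separates at most $\lfloor k^2/4\rfloor$ pairs of them. By Plotkin's averaging argument, two letters $a,a'$ therefore give codewords at distance at most $\gamma d_i$.

The law $P$ is a mixture in which the uniform law on $\{a,a'\}$ has weight $2P_{\min}$. Since equivocation is concave in the input law,
$$H(S_i|\boldsymbol Y,\{S_j\}_{j\ne i})\ge2P_{\min}c'e^{-(B+\epsilon)\gamma d_i}.$$
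The sum of the left-hand sides is at most $H(\boldsymbol S|\boldsymbol Y)$. Jensen's inequality and $\sum_id_i\le\lambda Nd$ now give (5). $\Box$

We turn to the ensemble. Its parameters are integers $\ell,t,m$ and a function $g:\mathcal S^m\to\{\pm1\}$. Its degree is
$$d=2(2\ell+m)+t.$$

Order the alphabet, and regard $w\in\mathcal S^{2\ell}$ as $\ell$ pairs. Put $u(w)=+1$ or $-1$ according to whether the first unequal pair is ascending or descending, and $u(w)=0$ if there is no unequal pair. Under any i.i.d. law $P'$, the mean of $u$ is zero and $\Pr\{u=0\}\le(P'_{\max})^\ell$.

A *split* is a map $\chi:\mathcal S\to\{\pm1\}$ taking the value $+1$ exactly $\lfloor k/2\rfloor$ times. Let $M$ be the number of splits. By symmetry, any two distinct letters are separated by exactly $\gamma M$ splits. For $w\in\mathcal S^{2\ell}$ and $v\in\mathcal S^m$, define
$$f_\chi(w,v)=\begin{cases}u(w)\prod_{i=1}^m\chi(v_i),&u(w)\ne0,\\ g(v),&u(w)=0.\end{cases}$$
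For most prefixes $w$, this function is as sensitive to $v$ as a parity check. Those prefixes cancel exactly in its mean, so
$$|E_Pf_\chi|\le|E_Pg|\quad\text{for every }P.$$

A *layer* with split $\chi$ permutes the source symbols uniformly at random and cuts out $\lfloor N/d\rfloor$ disjoint groups of $d$ symbols. A group $(w,v,\tilde w,\tilde v,a_1,\dots,a_t)$ produces the channel input
$$f_\chi(w,v)\,f_\chi(\tilde w,\tilde v)\prod_{i=1}^t\omega_i(a_i). \tag{6}$$
Here the $\omega_i:\mathcal S\to\{\pm1\}$ are independent uniformly random functions. They are drawn afresh for each group and are part of the code.

The code consists of independent layers whose splits run cyclically through all $M$ possibilities. The last layer is truncated to give $n$ inputs in total. For large $N$ there are at most $\lambda d+2$ layers, and each split occurs in at least $\lambda d/M-2$ complete layers.

Call the pair $(P,W)$ *$\epsilon$-regular* if $P_{\min}\ge\epsilon$ and $2\epsilon\le B\le1/\epsilon$.

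**Lemma 2.** *Given $k$, $\lambda$ and $\epsilon>0$, there are constants $\ell,t,m_0,c$ with the following property. For every $m\ge m_0$, every $g:\mathcal S^m\to\{\pm1\}$, and every $\epsilon$-regular pair with $b:=|E_Pg|\le1/d$, the ensemble satisfies*
$$\liminf_{N\to\infty}\frac{E\,I(\boldsymbol S;\boldsymbol Y)}N\ge\min\big\{H-ce^{-\lambda\gamma(B-\epsilon)d},\ \lambda C-b^4\big\}. \tag{7}$$

*Proof.* Consider the partition function
$$Z=\sum_{\boldsymbol s'}P(\boldsymbol s')\frac{W(\boldsymbol Y|\boldsymbol x(\boldsymbol s'))}{Q(\boldsymbol Y)}.$$
We have $E\,I(\boldsymbol S;\boldsymbol Y)=nC-E\ln Z$. Write $Z=Z_{\rm near}+Z_{\rm far}$, where the first part collects the vectors with $d_H(\boldsymbol s',\boldsymbol S)\le\alpha_0N$. Since $Z\le2^n$, it suffices to show that for each $\delta>0$, with probability tending to one,
$$N^{-1}\ln Z_{\rm near}\le\lambda C-H+ce^{-\lambda\gamma(B-\epsilon)d}+\delta, \tag{8}$$
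$$N^{-1}\ln Z_{\rm far}\le b^4+\delta. \tag{9}$$
The constants will be chosen in the order $\ell,\alpha_0,t,m_0$.

*Step 1: one group.* For a law $\nu$ on $\mathcal S^2$, put
$$\alpha(\nu)=\nu\{a\ne a'\},\qquad \alpha_\chi(\nu)=\nu\{\chi(a)\ne\chi(a')\}.$$
Evaluate (6) on the two components of $d$ i.i.d. pairs with law $\nu$. The product of the two results has mean
$$K_\chi(\nu)=\kappa_\chi(\nu)^2(1-\alpha(\nu))^t,\qquad \kappa_\chi(\nu)=E_\nu\{f_\chi(w,v)f_\chi(w',v')\}. \tag{10}$$
Let $\varphi_\chi(\nu)$ be the probability that the two results differ.

Set $\eta=\frac14e^{-1/\epsilon}(1-e^{-\epsilon})$, and choose $\ell$ so that $4(1-\epsilon/2)^\ell\le\eta$. Suppose that both marginals of $\nu$ are everywhere at least $\epsilon/2$, and that $\alpha_\chi(\nu)\le1/2$. With probability at least $1-\eta$, all four prefixes have $u\ne0$. Condition on such prefixes, on the last $t$ pairs, and on the $\omega_i$. The product of the two results is then a fixed sign times $2m$ independent signs, each of mean $1-2\alpha_\chi(\nu)$. Therefore
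$$\varphi_\chi(\nu)\ge\frac{1-\eta}2\big(1-e^{-4m\alpha_\chi(\nu)}\big). \tag{11}$$

*Step 2: the near part.* Fix $\boldsymbol s$ whose type is everywhere at least $3\epsilon/4$. The source emits such a vector with probability tending to one. Let $\boldsymbol s'$ have joint type $\mu$ with $\boldsymbol s$. Abbreviate $\alpha=\alpha(\mu)$ and $\alpha_\chi=\alpha_\chi(\mu)$, and assume $\alpha\le\epsilon/4$. With $z=e^{-B}$, we bound
$$U(\boldsymbol s')=E\,z^{d_H(\boldsymbol x(\boldsymbol s),\boldsymbol x(\boldsymbol s'))}.$$
This is a product over the layers of factors not exceeding one. By (1), a complete layer with split $\chi$ contributes at most
$$\mathrm{poly}(N)\exp\Big\{N\Big[D(\mu\|\nu)-\frac{(1-z)\varphi_\chi(\nu)}d\Big]\Big\}. \tag{12}$$
Put $\Lambda=e^{B-\epsilon}>1$ and $\eta_1=\eta e^{-1/\epsilon}$. We take $m_0$ large enough that $2m\ge(1-\eta)d$ and $\lambda d\ge4M$.

First suppose that $\alpha\le\eta_1/d$, so that $\Lambda\alpha_\chi\le\eta/d$. Obtain $\nu$ from $\mu$ by multiplying the masses of the pairs separated by $\chi$ by $\Lambda$ and normalizing. Then
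$$D(\mu\|\nu)=\ln[1+(\Lambda-1)\alpha_\chi]-\alpha_\chi\ln\Lambda\le(\Lambda-1-\ln\Lambda)\alpha_\chi,$$
and
$$(1-\eta)\Lambda\alpha_\chi\le\alpha_\chi(\nu)\le\Lambda\alpha_\chi.$$
The marginals of $\nu$ are at least $(3\epsilon/4-\eta/d)/(1+\eta/d)$, which exceeds $\epsilon/2$ when $m_0$ is large. Apply (11) and $1-e^{-x}\ge x(1-x/2)$, with $x=4m\alpha_\chi(\nu)\le2\eta$. This gives $\varphi_\chi(\nu)\ge(1-\eta)^4d\Lambda\alpha_\chi$. Since $4\eta\Lambda\le1-e^{-\epsilon}$,
$$\frac{(1-z)\varphi_\chi(\nu)}d\ge(1-4\eta)(\Lambda-e^{-\epsilon})\alpha_\chi\ge(\Lambda-1)\alpha_\chi.$$
Thus (12) is at most $\mathrm{poly}(N)\Lambda^{-N\alpha_\chi}$. Multiplying over the layers and using $\sum_\chi\alpha_\chi=\gamma M\alpha$, we obtain
$$U(\boldsymbol s')\le\mathrm{poly}(N)\,\zeta^{N\alpha},\qquad \zeta=\Lambda^{-\gamma(\lambda d-2M)}. \tag{13}$$

Next suppose that $\eta_1/d<\alpha\le\epsilon/4$, and take $\nu=\mu$. Both marginals are at least $\epsilon/2$. Some split has $\alpha_\chi\ge\gamma\alpha$, and hence $4m\alpha_\chi\ge\eta_1/2$. This split occurs in at least $\lambda d/(2M)$ complete layers. By (11) and (12),
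$$U(\boldsymbol s')\le\mathrm{poly}(N)e^{-c_1N},\qquad c_1=\frac{\lambda}{4M}(1-e^{-2\epsilon})(1-\eta)(1-e^{-\eta_1/2}). \tag{14}$$
The constant $c_1$ does not depend on $t$ or $m$. Choose $\alpha_0\in(0,\epsilon/4]$ so that
$$h_2(\alpha_0)+\alpha_0\ln(k/\epsilon)\le c_1.$$

Now write $Z_{\rm near}=Z_cV$, where $Z_c$ is the term $\boldsymbol s'=\boldsymbol S$. By channel symmetry and the law of large numbers, $N^{-1}\ln Z_c\to\lambda C-H$ in probability. Subadditivity of the square root gives
$$E\{\sqrt V\,|\,\boldsymbol S=\boldsymbol s\}\le\sum_{\boldsymbol s'\text{ near}}\sqrt{\frac{P(\boldsymbol s')}{P(\boldsymbol s)}}\,U(\boldsymbol s')\le\mathrm{poly}(N)\big[(1+k\zeta/\epsilon)^N+1\big].$$
Here we bounded the square root in the sum by $\epsilon^{-N\alpha}$, and applied (13) and (14) in their respective ranges. By Markov's inequality, $N^{-1}\ln V\le2k\zeta/\epsilon+\delta/2$ with probability tending to one. This proves (8), with $c=2ke^{2M/\epsilon}/\epsilon$.

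*Step 3: the far part.* Choose $t$ so that $\lambda(1-\alpha_0)^t\le\epsilon^2/36$. When $x$ is sent, the mean of $W(Y|x')/Q(Y)$ is
$$1+xx'\sum_yQ(y)\theta(y)^2\ge0.$$
Apply (1) with $\nu=\mu$ to every layer, and then sum over joint types. If $\boldsymbol s$ has type $\hat P$, we obtain
$$E\{Z_{\rm far}|\boldsymbol S=\boldsymbol s\}\le\mathrm{poly}(N)\exp\Big\{N\max_{\chi,\mu}\big[\lambda K_\chi(\mu)-D(\mu\|\hat P\times P)\big]\Big\}.$$
The maximum is over laws $\mu$ with first marginal $\hat P$ and $\alpha(\mu)\ge\alpha_0$. The bracket is continuous in $\mu$, and $\hat P\to P$ in probability. By compactness and Markov's inequality, (9) follows if the maximum is at most $b^4$ when $\hat P=P$.

So let $\mu$ have marginals $P,P'$, and put $r=\|\mu-P\times P\|_1$. Since $\|P'-P\|_1\le r$, we have $|E_{P'}f_\chi|\le b+dr$.

We also have $\rho(\mu)\le2r/\epsilon$. This is trivial if $r>\epsilon$. Otherwise $P'\ge\epsilon/2$ everywhere, so standardized functions under $P$ and $P'$ are bounded by $\epsilon^{-1/2}$ and $(\epsilon/2)^{-1/2}$, respectively. Their product has mean zero under $P\times P$, and hence mean at most $\sqrt2\,r/\epsilon$ under $\mu$.

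By (2) and $bd\le1$,
$$|\kappa_\chi(\mu)|\le b(b+dr)+2r/\epsilon\le b^2+3r/\epsilon.$$
Finally, (10), the choice of $t$, and Pinsker's inequality give
$$\lambda K_\chi(\mu)\le\frac{\epsilon^2}{36}\Big(2b^4+\frac{18r^2}{\epsilon^2}\Big)\le b^4+\frac{r^2}2\le b^4+D(\mu\|P\times P).\qquad\Box$$

It remains to estimate $b_m$. The lower bound below is Liouville's inequality. The upper bound uses an elementary rounding argument, similar in spirit to the construction of small sections in arithmetic geometry [20].

**Lemma 3.** *If $P$ is algebraic, then $b_m=O(e^{-mh(P)})$, and $b_m\ge e^{-mh(P)}$ whenever $b_m\ne0$. If $P$ is not algebraic, then $b_m^{1/m}\to0$.*

*Proof.* For algebraic $P$ and $g:\mathcal S^m\to\{\pm1\}$, the number $\xi=E_Pg$ lies in $\mathfrak a^m$ and satisfies $|\sigma\xi|\le R_\sigma^m$. The lower bound follows from N.1.

For the upper bounds, let $A$ be a positive integer. Call $(m,A,\delta)$ *admissible* if, for every $x\in[-1,1]$, some integer-valued $G$ on $\mathcal S^m$ satisfies $|G|\le A$ and $|E_PG-x|\le\delta$.

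*Step 1: if $(m,A,\delta)$ is admissible, then $b_{m+j}\le\delta$ for some $j=O(\sqrt A)$.* Let $a$ be a most probable letter, let $a'$ be another letter, and put $T=\lceil P(a)^2/P(a')^2\rceil$. Take the least $j$ with $\binom j2\ge2AT$. Reserve $2AT$ words of length $j$, each consisting of two letters $a'$ and $j-2$ letters $a$. They have a common probability $\pi$, and $2T\pi\le1$.

Give the other words of length $j$ alternating signs, in order of decreasing probability. Their signed total probability $x_0$ satisfies $|x_0|\le P(a)^j\le T\pi$. Choose $G$ for the target $x=-x_0/(2T\pi)$.

For unreserved $w$, let $g(w,v)$ be the sign of $w$. For each $v$, let $g(w,v)=+1$ on exactly $AT+TG(v)$ reserved words, and $-1$ on the rest. Then
$$|E_Pg|=|x_0+2T\pi E_PG|\le\delta.$$

*Step 2: algebraic $P$.* By Step 1, it suffices to show that $(m+O(1),O(1),O(e^{-mh(P)}))$ is admissible.

Let $\mathcal M_m$ be the additive group generated by the probabilities of words of length $m$. These groups increase with $m$, since $\sum_aP(a)=1$. Their union spans $\mathbb K$ over $\mathbb Q$. There are therefore positive integers $\Gamma,m_1$ such that $\Gamma\mathcal O\subseteq\mathcal M_{m_1}$ and $\Gamma P(a)\in\mathcal O$ for all $a$.

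Take $\xi_0$ from N.2. Given $x\in[-1,1]$, consider the vector whose identity coordinate is $x/(\Gamma\xi_0)$ and whose other coordinates are zero. Round it to $\vartheta\in\mathcal O$. Then $\xi=\vartheta\xi_0\in\mathfrak a^m$ satisfies
$$|\Gamma\xi-x|=O(e^{-mh(P)}),\qquad |\sigma\xi|=O(R_\sigma^m)\quad\text{for all }\sigma.$$

We have two representations
$$\xi=\sum_{v\in\mathcal S^m}c_vP(v)=\sum_{v\in\mathcal S^m}\bar c_vP(v).$$
The first has coefficients in $\mathcal O$, and exists because $\xi\in\mathfrak a^m$. The second has bounded coefficients in $\mathbb K_{\mathbb R}$, namely
$$(\bar c_v)_\sigma=\frac{\sigma\xi}{R_\sigma^m}\cdot\frac{|\sigma P(v)|}{\sigma P(v)}.$$
We combine them into one that is both integral and bounded.

List the words in a Gray order $v^1,v^2,\dots$, so that consecutive words differ in one position. If $v^i$ and $v^{i+1}$ have letters $a$ and $a'$ there, let $\boldsymbol r_i$ be the coefficient vector equal to $\Gamma P(a')$ at $v^i$, to $-\Gamma P(a)$ at $v^{i+1}$, and to zero elsewhere. Each $\boldsymbol r_i$ represents zero.

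All the numbers $P(a)$ are invertible in $\mathbb K_{\mathbb R}$. Successive elimination therefore gives $\boldsymbol c-\bar{\boldsymbol c}=\sum_i\tau_i\boldsymbol r_i$ with $\tau_i\in\mathbb K_{\mathbb R}$; no remainder is left in the last coordinate, because $\boldsymbol c-\bar{\boldsymbol c}$ represents zero. Round each $\tau_i$ to $\hat\tau_i\in\mathcal O$. The vector
$$\hat{\boldsymbol c}=\boldsymbol c-\sum_i\hat\tau_i\boldsymbol r_i=\bar{\boldsymbol c}+\sum_i(\tau_i-\hat\tau_i)\boldsymbol r_i$$
represents $\xi$ and has entries in $\mathcal O$. These entries are bounded, since each word meets at most two of the $\boldsymbol r_i$. They thus belong to a finite set independent of $m$ and $x$.

Consequently $\Gamma\hat c_v=\sum_{w\in\mathcal S^{m_1}}G(v,w)P(w)$ with uniformly bounded integers $G(v,w)$. This function has $E_PG=\Gamma\xi$, as required.

*Step 3: non-algebraic $P$.* Some ratio $P(a)/P(a')$ is transcendental. For $i\ge2$, the subsets of $\{a,a'\}^i$ therefore have
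$$\prod_{j=0}^i\Big(1+\binom ij\Big)>i^{i-1}$$
distinct probabilities. Two of these differ by some $\delta\in(0,i^{1-i}]$. Hence some $G_0:\mathcal S^i\to\{-1,0,1\}$ has mean $\delta$.

By greedy expansion, every $x\in[-1,1]$ is within $\delta^r$ of a sum $\sum_{j=1}^rc_j\delta^j$ with integers $|c_j|\le1/\delta$. Replace $\delta^j$ by a product of $j$ copies of $G_0$ on disjoint blocks. This shows that $(ir,\lceil r/\delta\rceil,\delta^r)$ is admissible. Step 1, with $r\to\infty$, gives
$$\limsup_{m\to\infty}b_m^{1/m}\le\delta^{1/i}\le i^{(1-i)/i}.$$
Now let $i\to\infty$. $\Box$

Define $h^*(P)=h(P)$ if $P$ is algebraic and not balanceable, and $h^*(P)=\infty$ otherwise. Lemma 3 shows that $-m^{-1}\ln b_m\to h^*(P)$. We can now state the main result.

**Theorem 1.** *Consider a finite-alphabet memoryless source $P$, a binary-input symmetric DMC with $0<B<\infty$, and a fixed $\lambda>0$.*

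*(a) If $H>\lambda C$, there is a constant $d_0$ such that, for all large $d$,*
$$\frac{\lambda\bar\theta^2}2\,b_d^2\le\Delta_d\le b_{\lfloor(d-d_0)/2\rfloor}^4. \tag{15}$$
*In particular:*

- *if $P$ is balanceable, then $\Delta_d=0$ for all large $d$;*
- *if $P$ is algebraic and not balanceable, then $\Delta_d=\Theta(e^{-2h(P)d})$;*
- *if $P$ is neither, then $\Delta_d>0$ for every $d$, and $\Delta_d^{1/d}\to0$.*

*(b) If $H\le\lambda C$, then $\Delta_d>0$ for every $d$, and*
$$\lim_{d\to\infty}-\frac1d\ln\Delta_d=\begin{cases}\lambda\gamma B,&H<\lambda C,\\ \min\{\lambda\gamma B,\ 2h^*(P)\},&H=\lambda C.\end{cases}$$

*Remark:* The constants may depend on $P$, $W$ and $\lambda$. The lower bounds come from Lemma 1, which holds code by code. They therefore apply to every ensemble of degree $d$.

*Proof.* Fix a small $\epsilon>0$, so that the pair is $\epsilon$-regular. Take $\ell,t$ from Lemma 2, and put $d_0=4\ell+t$ and $m=\lfloor(d-d_0)/2\rfloor$. Let $g$ attain $b_m$. The ensemble has degree $d$ or $d-1$, and $b_m\le P_{\max}^m\le1/d$ for large $d$. Lemmas 1 and 2 give positive constants $c,c'$ such that
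$$I_d\ge\min\big\{H-ce^{-\lambda\gamma(B-\epsilon)d},\ \lambda C-b_m^4\big\},$$
$$I_d\le\min\Big\{H-c'e^{-\lambda\gamma(B+\epsilon)d},\ \lambda C-\frac{\lambda\bar\theta^2}2b_d^2\Big\}.$$
The second bound holds for every $d$, which gives the positivity statements.

If $H>\lambda C$, the second entry of each minimum is the smaller one for large $d$. This proves (15), and the three cases follow from Lemma 3 because $4m=2d-O(1)$. If $H<\lambda C$, the first entries are the smaller ones for large $d$. If $H=\lambda C$, each bound on $\Delta_d$ is the larger of its two correction terms. Lemma 3 and $\epsilon\to0$ then give (b). $\Box$

*Discussion.* Above capacity, the mutual information rate of [1] depends only on $\lambda$ and the channel, while the exponent with which it is approached depends only on the source. Below capacity, the roles are reversed, apart from the factor $\gamma$.

The three factors in (6) explain why (15) is so tight. Using two copies of $f_\chi$ makes the gain from correlating with the true message quadratic in $r$, like its entropy cost. A bounded number of random signs then makes the gain smaller than the cost. The von Neumann prefixes supply the sensitivity needed near the true message, at no cost in bias. Only a bounded number of the $d$ arguments go to these tasks, so for algebraic sources the bounds differ by a constant factor. We do not determine that factor.

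## 5. Application to Spins in a Magnetic Field

We return to the example that opens [1]. Each source spin has energy $-e_1s_i$, and each channel error has energy $e_0$, where $e_0,e_1>0$. At inverse temperature $\beta>0$, the source parameter and the BSC crossover probability are
$$q=\frac{e^{\beta e_1}}{2\cosh(\beta e_1)},\qquad p=\frac1{1+e^{\beta e_0}}.$$
Here $\gamma=1$ and $B(\beta)=\ln\cosh(\beta e_0/2)$. As $\beta$ grows, $H$ decreases strictly and $C$ increases strictly. The equation $H=\lambda C$ has a unique solution $\beta_c$.

**Corollary 1.** *In this model, $\Delta_d=0$ for some finite $d$ if and only if $\beta<\beta_c$ and $\tau=e^{2\beta e_1}$ is an algebraic unit whose minimal polynomial is a power of $1+X$ modulo 2. These values of $\beta$ form a countable dense subset of $(0,\beta_c)$.*

*Proof.* By Theorem 1, we need only decide when the source is balanceable. We use the usual description of events by polynomials, as in [13]. Since $\tau=q/(1-q)$, the possible means of $g:\{\pm1\}^m\to\{\pm1\}$ are the numbers $(1-q)^mA(\tau)$, where
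$$A(X)=\sum_{j=0}^ma_jX^j\in\mathbb Z[X],\qquad |a_j|\le\binom mj,\qquad A\equiv(1+X)^m\pmod2.$$
In particular, $a_0,a_m\in\{\pm1\}$. If $A(\tau)=0$, Gauss's lemma and unique factorization modulo 2 give the stated condition.

Conversely, suppose that the minimal polynomial $F$, of degree $r$, satisfies the condition. Let $\|F\|_1$ be the sum of the absolute values of its coefficients, and take $m\ge\max\{r,\|F\|_1\}$. Multiply $F$ by the polynomial with coefficients in $\{0,1\}$ that is congruent to $(1+X)^{m-r}$. The product has extreme coefficients $\pm1$, and all others are at most $m$ in absolute value. It is therefore a permissible $A$, and it vanishes at $\tau$.

For density, take $\tau=(1+\sqrt2)^{i/2^j}$ with positive integers $i,j$. It is a root of $X^{2^{j+1}}-TX^{2^j}\pm1$ for an even integer $T$. This polynomial is a power of $1+X$ modulo 2, so $\tau$ satisfies the condition. $\Box$

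*Example 1.* Let $\beta<\beta_c$, and let $q\in(1/2,1)$ be rational with denominator $D_P$ in lowest terms. Then $\tau$ is not a unit, so
$$\Delta_d=\Theta(D_P^{-2d}).$$
In a linear or affine code of degree $d$, every channel input is a signed product of at most $d$ spins. By (4), such codes lose at least $\frac12\lambda(1-2p)^2(2q-1)^{2d}$. For $q=9/10$, these are the orders $100^{-d}$ and $0.64^d$ quoted in the Introduction. For $q=1/\sqrt2$, two spins are both positive with probability exactly $1/2$, and the gap vanishes for large $d$.

## 6. Extension to a Range of Temperatures

The ensemble of [1] with fair-coin codewords is optimal at all temperatures simultaneously, whereas our function $g$ was tuned to the source. We now ask how much a single ensemble of degree $d$ must lose over an interval, in the model of Section 5.

Let $J=[\beta_1,\beta_2]$, with $0<\beta_1<\beta_2<\infty$. Define
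$$\Delta_d(J)=\inf\ \sup_{\beta\in J}\Big[\min\{H,\lambda C\}-\liminf_{N\to\infty}\frac{E\,I(\boldsymbol S;\boldsymbol Y)}N\Big],$$
where the infimum is over sequences of degree-$d$ ensembles that do not depend on $\beta$.

Write $E_\beta$ for the mean under the source at inverse temperature $\beta$, and let
$$b_m(J)=\min_{g:\,\{\pm1\}^m\to\{\pm1\}}\ \max_{\beta\in J}|E_\beta g|.$$
Multiplying functions on disjoint blocks shows that $b_m(J)$ is submultiplicative. Hence
$$h(J):=\lim_{m\to\infty}-\frac1m\ln b_m(J)=\sup_m\Big[-\frac1m\ln b_m(J)\Big]$$
exists. Finding it is a constrained form of the integer Chebyshev problem [21].

If $q_1<q_2$ correspond to the endpoints of $J$, then
$$\ln\frac1{2q_2-1}\le h(J)\le\ln\frac2{q_2-q_1}. \tag{16}$$
The left inequality comes from the product of $m$ spins. For the right one, $E_\beta g$ is a polynomial in $q$ of degree at most $m$, with value $\pm1$ at $q=1$. By Chebyshev's bound on the growth of a polynomial outside an interval, its maximum modulus on $[q_1,q_2]$ is at least $(2x_0)^{-m}$, where
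$$x_0=\frac{2-q_1-q_2}{q_2-q_1}\le\frac1{q_2-q_1}.$$

**Theorem 2.** *In the model of Section 5, suppose that $\beta_1<\beta_c$, and put $J_0=J\cap(0,\beta_c]$. Then $\Delta_d(J)>0$ for every $d$, and*
$$\lim_{d\to\infty}-\frac1d\ln\Delta_d(J)=\begin{cases}2h(J),&\beta_2<\beta_c,\\ \min\{2h(J_0),\ \lambda B(\beta_c)\},&\beta_2\ge\beta_c.\end{cases}$$

*Proof.* Expansion in Legendre polynomials shows that the maximum square of a polynomial of degree at most $d$ on an interval is at most $(d+1)^2$ times its mean square. For each channel input of a degree-$d$ code, the average of $(E_\beta x_j)^2$ over the $q$-interval corresponding to $J_0$ is therefore at least $b_d(J_0)^2/(d+1)^2$. Averaging (4) over this interval and over the ensemble, and applying Fatou's lemma, gives
$$\Delta_d(J)\ge\frac{\lambda[1-2p(\beta_1)]^2}{2(d+1)^2}\,b_d(J_0)^2>0.$$
If $\beta_c\in J$, inequality (5) at $\beta_c$ supplies the other lower bound.

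For the upper bound, fix $0<h'<h(J_0)$. Choose a function $g_0$ of some number $i$ of spins with $|E_\beta g_0|<e^{-ih'}$ on $J_0$. For small $\delta>0$, this inequality persists on $J\cap(0,\beta_c+\delta]$. If $\beta_2<\beta_c$, take also $\delta<\beta_c-\beta_2$.

For small $\epsilon$, all the pairs indexed by $J$ are $\epsilon$-regular. Choose $m$ as in the proof of Theorem 1. Let $g$ be the product of $\lfloor(m-\sqrt m)/i\rfloor$ copies of $g_0$ on disjoint blocks and of all the remaining spins. For large $d$,
$$|E_\beta g|\le(2q_2-1)^{\sqrt m}\le1/d\quad\text{on }J.$$
Moreover, $(E_\beta g)^4\le e^{-(2h'-o(1))d}$ uniformly on $J\cap(0,\beta_c+\delta]$.

By Lemma 2, the gap of this one ensemble at any $\beta\in J$ is at most
$$\max\Big\{ce^{-\lambda(B(\beta)-\epsilon)d}-(H-\lambda C)^+,\ \ (E_\beta g)^4-(\lambda C-H)^+\Big\}.$$
For large $d$, the first entry is negative when $\beta\le\beta_c-\delta$, and the second is negative when $\beta\ge\beta_c+\delta$. Since $B$ increases with $\beta$,
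$$\Delta_d(J)\le\max\big\{ce^{-\lambda(B(\beta_c-\delta)-\epsilon)d},\ e^{-(2h'-o(1))d}\big\},$$
where the first term is absent if $\beta_2<\beta_c$. Take exponents, let $\epsilon,\delta\to0$, and then let $h'\uparrow h(J_0)$. $\Box$

*Comment:* By (16), the gap over such an interval is never superexponentially small. The arithmetic exponent of Theorem 1 reappears as the temperature becomes known more precisely. Indeed, let $J$ shrink to a point $\beta\in J$ with source law $P$. We always have $h(J)\le h^*(P)$. On the other hand, $h(J)\ge-m^{-1}\ln b_m(J)$ for each fixed $m$, and $b_m(J)\to b_m$ by continuity. Hence $h(J)\to h^*(P)$.
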